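# Recursive Radner Equilibria and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the primitives of an infinite horizon Markov exchange economy, in the sense of Goktas, Zhao, Chen and Greenwald (2025), allow one to tell whether it has a recursive Radner equilibrium (RRE). They do not. From any piecewise-linear functional equation we compute an economy that has an RRE if and only if the equation has a solution. The economy has rational data, concave utilities, constant exogenous endowments, four i.i.d. world states and four Arrow securities. It follows that the existence of an RRE in one explicit economy is equivalent to the continuum hypothesis. We classify the existence problem exactly: it is $\Sigma^2_1$-complete for arbitrary policies and $\Sigma^1_2$-complete for Borel policies. No algorithm can even separate economies with a semialgebraic RRE from economies with no RRE. These results hold whether or not consumers anticipate their own effect on future prices. For consumers who do not, existence is undecidable even from a single initial state.

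## 1 Introduction

Radner (1972) described an economy that unfolds over time as a sequence of spot markets joined by asset markets. His equilibrium prices may depend on the entire history. Applied work usually asks for more, following Prescott and Mehra (1980): prices and decisions should be fixed functions of the current shock and the current distribution of wealth. Such equilibria are called *recursive*, and they are what numerical methods try to approximate.

This requirement has a cost. Kubler and Schmedders (2002) gave economies in which two histories lead to the same state but require different continuations, so that no recursive equilibrium exists. Positive results therefore enlarge the state space (Duffie et al., 1994) or use atomless shocks (Brumm, Kryczka and Kubler, 2017). With finitely many shocks, there are counterexamples and sufficient conditions, but no characterization.

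Goktas, Zhao, Chen and Greenwald (2025), henceforth GZCG, treat recursive equilibrium as a computational problem. Their *infinite horizon Markov exchange economies* have a continuum of states, yet can have a finite description. Their policies are arbitrary functions of the state, and the equilibrium conditions must hold at every state. The existence of an RRE is thus a sentence of the form "there is a function such that, for all real vectors, a condition holds." How much can the sentences that arise from economies say?

We show that they can say anything a sentence of this form can say. The reason is that a recursive equilibrium must quote the same price at a state however the state is reached. Its price function therefore behaves like a table. Portfolios select an entry, arbitrage brings the entry into today's prices, and today's spot market can test it.

**Contributions.** In Section 3 we isolate a finitely described subclass of the GZCG economies, and show that its spot markets can implement any piecewise-linear price rule (Lemma 1).

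In Section 4 we prove that every piecewise-linear functional equation is the existence problem of such an economy (Theorem 1). We obtain an economy whose RRE exists exactly when the continuum hypothesis holds (Corollary 1), and we determine the exact complexity of existence (Theorem 2). We then show that undecidability depends neither on irregular policies (Theorem 3) nor, for price takers, on requiring equilibrium at all states (Theorem 4). To our knowledge, the earlier negative results on recursive competitive equilibrium are nonexistence results, and no undecidability or independence result was known.

The equation $1=0$ yields an economy with no RRE, so the existence corollary in Section 4.3 of GZCG (February 2025 version) does not hold as stated. Its proof infers concave action-value functions from stochastically concave transitions. That inference fails when future prices vary with the state.

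## 2 Preliminaries

**Notation.** Let $J=[-1,1]$ and $x^+=\max\{x,0\}$, and let $\mathbf 1$ be the all-ones vector. We write $[x]_c=\max\{-c,\min\{x,c\}\}$ and $[x]=[x]_1$, applied coordinatewise. We work in ZFC.

**Terminology.** A map is *piecewise linear* (PL) if it is given by an expression in rational affine maps and $\max$. PL maps $F_j$ into a cube, prescribed on finitely many disjoint closed rational boxes $D_j$, can be *patched* into a single PL map into that cube. To do so, take $\sum_j[F_j]_{c_j}$ with $c_j=(1-\Lambda\,\mathrm{dist}_\infty(\cdot,D_j))^+$ and $\Lambda$ large.

A *term* $T[f](\xi)$ is built from variables $\xi\in J^\ell$, rational affine maps, $\max$, and an unknown function $f:J^r\to J$. Arguments of $f$ are clipped to $J$, and calls to $f$ may be nested. A *PL equation* is the requirement
$$T[f](\xi)=0\quad\text{for all }\xi\in J^\ell .$$
Finite systems in several unknowns reduce to this form: add absolute values, and give $f$ an extra argument that indexes the unknowns.

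A $\Sigma^1_2$ sentence has the form $\exists A\subseteq\mathbb N\ \forall B\subseteq\mathbb N\ \psi$, where $\psi$ quantifies over natural numbers only. A $\Sigma^2_1$ sentence has the form $\exists\mathcal X\subseteq 2^{\mathbb N}\ \psi$, where $\psi$ quantifies over natural numbers and sets of them. Completeness refers to computable many-one reductions.

## 3 Elementary Markov Economies

### 3.1 Model

An *elementary economy* has finitely many consumers and commodities, rational data, and the following structure.

- World states $o\in\{1,\dots,K\}$ are i.i.d. and uniform. The discount factor is $\gamma\in(0,1)$, and we write $\beta=\gamma/K$.
- There are $K$ short-lived assets. Asset $o$ delivers the bundle $\mathbf 1$ if the next world state is $o$, and nothing otherwise. Consumer $i$ chooses a portfolio $y_i$ from a compact box containing $0$.
- Consumptions $x_i$ are nonnegative. Period utility is $U_i$ or $\log(1+U_i)$, where $U_i$ is PL, concave, nondecreasing and positively homogeneous, with $U_i(\mathbf 1)>0$.
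- If the next world state is $o$, the next endowment of $i$ is $\bar e_i(o)+y_{io}\mathbf 1$. It lies in a given compact segment $\mathcal E_i$ of strictly positive bundles.

A *state* is $s=(o,e)\in\mathcal S=\{1,\dots,K\}\times\prod_i\mathcal E_i$. Commodity prices $p$ lie in the unit simplex, asset prices $q$ lie in $\mathbb R^K$, and the budget constraint is $p\cdot x_i+q\cdot y_i\le p\cdot e_i$.

These are GZCG economies with fixed types, and they satisfy the standing assumption of GZCG's Section 4.3. Utilities are continuous, concave and nonsatiated. The law of the next shock is constant, hence stochastically concave. Finally, the pairs $(x_i,y_i)$ that belong to some feasible profile form a compact convex set containing $(0,0)$, and $(0,0)$ always costs strictly less than $e_i$. The intersection of this set with the budget set is therefore nonempty, compact, convex and continuous in $(p,q)$.

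### 3.2 Solution Concepts

A *Markov outcome* assigns prices and affordable choices $(x,y,p,q)$ to each state. Since there are finitely many shocks, expected utilities are defined without any measurability assumption.

**Definition 1.** An *RRE* is a Markov outcome that, at every state, is optimal for each consumer, is feasible ($\sum_ix_i\le\sum_ie_i$ and $\sum_iy_i\le0$), and satisfies Walras' law ($p\cdot\sum_i(x_i-e_i)+q\cdot\sum_iy_i=0$). Optimality can be understood in two ways.

- *Price-making.* The consumer's policy is best among affordable Markov policies, when prices and the other policies are held fixed as functions of the state. A change in her portfolio changes the next state, and so may change the next prices.
- *Price-taking.* The consumer's choices are best among affordable plans, when prices are held fixed as the stochastic process that the outcome generates from the current state.

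Here a *plan* is a function of the history of world states. The first notion is the one GZCG's definition gives. The second is customary in economics. We treat both.

**Observation 1.** For a feasible Markov outcome, price-making optimality is equivalent to the absence of profitable one-period deviations, and implies optimality among all affordable plans.

### 3.3 Reduced Economies

Our constructions use a simpler description of an economy. A *reduced economy* consists of $K$, $\gamma$, a finite set $I$ of *traders*, and a PL *price rule* $H:\mathbb R^I\times\mathbb R^I\to J^I$.

Trader $i$ has wealth $w_i\in J$. An *active* trader is attached to one world state $o(i)$ and chooses a position $y_i\in J$. Her next wealth is $y_i$ in world state $o(i)$ and $0$ otherwise. A *passive* trader has $y_i=0$, and her next wealth is a given rational function of the next world state.

Trader $i$ spends $d_i=w_i-\beta y_i$ and faces a personal price $P_i=4+t_i$. We call $t_i$ her *offset*. She is either *linear*, with period utility $d_i/P_i$, or *logarithmic*, with period utility $\log(3+d_i/P_i)$.

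The state is $(o,w,w_0)$. The coordinate $w_0\in[-M,M]$, for a large constant $M$, records the wealth of a bank. In the next world state $o'$ it equals $-\sum_{o(i)=o'}y_i$, computed from the prescribed positions even if a trader deviates. An *equilibrium* assigns $(y,t)$ to each state so that every trader optimizes, in either of the two senses, and
$$t=H(d,t).\tag{1}$$

**Lemma 1.** From a reduced economy one can compute $M$ and an elementary economy with the same states, up to affine identification, such that the following hold for each notion of optimality.

1. Every RRE induces an equilibrium of the reduced economy, with $P_i=p\cdot B_i$ for fixed bundles $B_i$.
2. Every equilibrium of the reduced economy is induced by an RRE, which is a fixed semialgebraic function of $(s,y(s),t(s))$.

The same holds on any set of states that is closed under all transitions. Under price taking, closure under equilibrium transitions suffices.

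## 4 Existence and Computation

### 4.1 The Economy of a Functional Equation

Fix a term $T$ with $k\ge1$ calls to $f$, adding a vacuous call if necessary. Number the calls from the inside out and name their values $a=(a_1,\dots,a_k)$. This gives PL maps $T_0$ and $\kappa_1,\dots,\kappa_k$, with $\kappa_j\in J^r$ depending only on $\xi,a_1,\dots,a_{j-1}$, such that
$$a_j=f(\kappa_j(\xi,a))\text{ for all }j\quad\Longrightarrow\quad T[f](\xi)=T_0(\xi,a).\tag{2}$$
By patching, choose a PL map $\kappa(\rho,\xi,a)\in J^r$ that equals $\kappa_j(\xi,a)$ whenever $|k\rho-j|\le1/4$.

We now define a reduced economy with $K=4$, so that $\beta<1/4$. For each trader we give her coordinate of (1). Every right-hand side is finally clipped to $J$. All traders except the carriers are linear.

**Inputs.** There are $\ell+2$ passive traders with rule $t_i=0$ and next wealth $0$. Their spendings, which equal their wealths, are denoted $(m,\rho,\xi)$. Every successor state thus has $m=0$.

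**Carriers.** There are $1+\ell$ logarithmic traders attached to world state 1, and $1+r$ attached to world state 2. For each of them put
$$\hat y_i=\left[\frac{d_i+3t_i}{1-\beta}\right].$$
This will equal her position. For group $o\in\{1,2\}$, write the vector of these numbers as $(\varphi_o,\eta_o)$, a scalar *flag* followed by an *address*. Group 1 has the target vector $(m,\xi)$, and group 2 has the target vector $(m,\kappa(\rho,\xi,a))$, with $a$ as defined next. The rule is
$$t_i=[\,t_i+\mathrm{target}_i-\hat y_i\,]_{|m|}.$$

**Readers.** There are $k$ pairs of traders attached to world state 1, and one pair attached to world state 2. Each pair has a *long* member $\uparrow$ and a *short* member $\downarrow$. The rules for a pair in group $o$ are
$$t_\uparrow=[t_\uparrow]_{2|\varphi_o|},\qquad t_\downarrow=[t_\uparrow]_{2|\varphi_o|}.$$
The offsets $t_\uparrow$ are denoted $a_1,\dots,a_k$ in group 1 and $a_0$ in group 2.

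**Alarm.** Define the *violation* $v=v_1+v_2\ge 0$ by
$$v_1=\sum_{\text{pairs}}\Big((d_\uparrow-1+\beta)^++(-d_\downarrow-1+\beta)^+\Big),$$
$$v_2=\min\Big\{\big(|m|-\tfrac23\big)^+,\ |T_0(\xi,a)|+\sum_{j=1}^k\min\big\{(1-4|k\rho-j|)^+,\,|a_0-a_j|\big\}\Big\}.$$
One passive trader, with next wealth $0$, has offset $\sigma$ and rule $\sigma=[\sigma+v]$. Put $z=[\varphi_1+\varphi_2]_{(1+\sigma)/2}$.

**Enforcers.** Trader $E$ is attached to world state 3, and trader $F$ to world state 4. Let $h(d)=(\tfrac14-|d-\tfrac12|)^+$. Their rules are patched from the following cases.

| | $z=0$ | $z=\pm1$ |
|---|---|---|
| $E$ | $t_E=[t_E+d_E]$ | $t_E=z/2$ |
| $F$ | $t_F=h(d_F)$ | $t_F=[t_F+d_F+\beta/2]$ |

The successor in world state 1 remembers $\xi$ but not $\rho$, and its prices announce all the values $a_j$. The successor in world state 2 remembers a single argument, and its prices announce the value of $f$ there. The readers bring both announcements into today's market, where $v$ compares them. Trader $E$ makes violations incompatible with price taking, and trader $F$ makes them incompatible with price making.

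**Theorem 1.** From a PL equation and a rational $\gamma\in(0,1)$ one can compute an elementary economy with four world states and constant exogenous endowments for which the following are equivalent:

1. the equation has a solution;
2. the economy has a price-making RRE;
3. the economy has a price-taking RRE.

A solution $f$ yields a single outcome that is an RRE in both senses, and this outcome is Borel or semialgebraic if $f$ is. Conversely, there are a bundle $B$ and two rational affine maps $s_\pm:J^r\to\mathcal S$ such that, in every RRE of either kind, one of the two functions $\eta\mapsto p(s_\pm(\eta))\cdot B-4$ is a solution.

From now on, a statement about RRE holds for both notions unless one is specified.

### 4.2 Existence

Consider the following system in unknowns $g,\nu,G$, required for all $x,y\in J$:
$$\begin{gathered}
g(|x|/2)=g(|x|)/2,\qquad g\big(\tfrac{3+x}4\big)=\tfrac{1-|x|}4,\qquad g(|\nu(x,y)|)=0,\\
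\min\big\{\,\big|G(x,|\nu(x,y)|)-y\big|,\ \big|G(y,|\nu(x,y)|)-x\big|\,\big\}=0 .
\end{gathered}\tag{3}$$

**Corollary 1.** The economy of (3) has an RRE if and only if the continuum hypothesis holds. If ZFC is consistent, it therefore neither proves nor refutes that this economy has an RRE. In either case, the economy has a history-dependent Radner equilibrium from every initial state.

This example is an instance of a general fact about PL equations.

**Lemma 2.** Each of the following can be converted effectively into a PL equation.

1. A universally quantified Boolean combination of inequalities between terms. The solutions are the same apart from one auxiliary unknown, which can be taken semialgebraic.
2. A $\Sigma^2_1$ sentence. The equation is solvable if and only if the sentence is true.
3. A $\Sigma^1_2$ sentence. The equation has a Borel solution if the sentence is true, and no solution otherwise.

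**Theorem 2.** The set of elementary economies that have an RRE is $\Sigma^2_1$-complete. The set of those that have a Borel RRE is $\Sigma^1_2$-complete. Some elementary economy has an RRE but no Borel RRE.

In particular, neither set is recursively enumerable. No effective list of checkable sufficient conditions can cover all the economies that have an equilibrium. Also, by Shoenfield's absoluteness theorem, forcing cannot change the truth of a $\Sigma^1_2$ sentence (Jech, 2003). Corollary 1 therefore has no analogue for Borel policies.

### 4.3 Equilibrium Computation

The obstacle to computation persists for very regular policies.

**Theorem 3.**

1. No algorithm distinguishes elementary economies that have a semialgebraic RRE from those that have no RRE. This holds with the numbers of consumers, commodities and assets fixed.
2. There are an elementary economy with a Borel RRE and an $\varepsilon>0$ with the following property. For no RRE of this economy does an algorithm compute the commodity prices to within $\varepsilon$ at all rational states.

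One can also weaken the equilibrium concept. An *RRE from $s_0$* need only be defined, and satisfy Definition 1, on some set of states that contains $s_0$ and is closed under its own transitions.

**Theorem 4.** Given an elementary economy with three world states and a rational state $s_0$, no algorithm distinguishes the following two cases: there is a price-taking RRE from $s_0$ on a finite set of states; there is no price-taking RRE from $s_0$.

## 5 Conclusion

Requiring equilibrium prices to depend only on the current state turns existence into a complete problem for existential third-order arithmetic. Concavity, compactness and i.i.d. shocks do not prevent this.

Our economies use Leontief preferences, restricted asset participation and exact indifference. We do not know whether the results extend to smooth, strictly concave utilities or to a single commodity. The results also concern exact equilibria and approximations to their prices. They do not rule out computing outcomes with small exploitability.

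## References

- Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A., Yehudayoff, A. (2019). Learnability can be undecidable. *Nature Machine Intelligence* 1.
- Brumm, J., Kryczka, D., Kubler, F. (2017). Recursive equilibria in dynamic economies with stochastic production. *Econometrica* 85.
- Chen, X., Dai, D., Du, Y., Teng, S.-H. (2009). Settling the complexity of Arrow–Debreu equilibria in markets with additively separable utilities. *FOCS*.
- Debreu, G. (1974). Excess demand functions. *J. Math. Econ.* 1.
- Duffie, D., Geanakoplos, J., Mas-Colell, A., McLennan, A. (1994). Stationary Markov equilibria. *Econometrica* 62.
- Fortnow, L., Rompel, J., Sipser, M. (1994). On the power of multi-prover interactive protocols. *Theoret. Comput. Sci.* 134.
- Freiling, C. (1986). Axioms of symmetry: throwing darts at the real number line. *J. Symbolic Logic* 51.
- Garg, J., Mehta, R., Vazirani, V., Yazdanbod, S. (2017). Settling the complexity of Leontief and PLC exchange markets under exact and approximate equilibria. *STOC*.
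- Goktas, D., Zhao, S., Chen, Y., Greenwald, A. (2025). Infinite horizon Markov economies. arXiv:2502.16080.
- Jech, T. (2003). *Set Theory*, 3rd ed. Springer.
- Krebs, T. (2004). Non-existence of recursive equilibria on compact state spaces when markets are incomplete. *J. Econ. Theory* 115.
- Kubler, F., Schmedders, K. (2002). Recursive equilibria in economies with incomplete markets. *Macroeconomic Dynamics* 6.
- Levy, Y. (2013). Discounted stochastic games with no stationary Nash equilibrium: two examples. *Econometrica* 81. Corrigendum with A. McLennan, *Econometrica* 83 (2015).
- Mas-Colell, A. (1977). On the equilibrium price set of an exchange economy. *J. Math. Econ.* 4.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Prescott, E., Mehra, R. (1980). Recursive competitive equilibrium: the case of homogeneous households. *Econometrica* 48.
- Radner, R. (1972). Existence of equilibrium of plans, prices, and price expectations in a sequence of markets. *Econometrica* 40.
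- Richter, M., Wong, K.-C. (1999). Non-computability of competitive equilibrium. *Economic Theory* 14.
- Santos, M. (2002). On non-existence of Markov equilibria in competitive-market economies. *J. Econ. Theory* 105.
- Simon, R. (2003). Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel J. Math.* 138.
- Tsuji, M., da Costa, N., Doria, F. (1998). The incompleteness of theories of games. *J. Philos. Logic* 27.
- Ummels, M., Wojtczak, D. (2011). The complexity of Nash equilibria in stochastic multiplayer games. *Log. Methods Comput. Sci.* 7.

## A Related Work

**Recursive equilibrium.** The closest work is Kubler and Schmedders (2002). Our trader $E$ uses their mechanism, in which two predecessors demand different selections among the equilibria at one state. Santos (2002) and Krebs (2004) give other nonexistence results. For games, Levy (2013) shows that stationary equilibria can fail to exist, and Simon (2003) gives a Bayesian game whose equilibria are all nonmeasurable.

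**Static markets.** Lemma 1 belongs to the tradition of Debreu (1974) and Mas-Colell (1977), who show that excess demands and equilibrium price sets are essentially arbitrary. Consumers who regulate prices or simulate gates appear in Chen et al. (2009) and Garg et al. (2017). The latter prove that existence of equilibrium in static Leontief markets is $\exists\mathbb R$-complete, and hence decidable.

**Undecidability.** Richter and Wong (1999) construct a computable static economy with no computable equilibrium. Tsuji, da Costa and Doria (1998) obtain incompleteness results by putting undecidable expressions into the description of a game. Our primitives are explicit rational data. Ummels and Wojtczak (2011) prove undecidability for equilibria of finite stochastic games that meet payoff constraints, whereas we impose no side constraint. Ben-David et al. (2019) found a learning problem that depends on the size of the continuum.

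**Borrowed tools.** Checking one party's list of answers against another party's answer to a single query is the two-prover technique of Fortnow, Rompel and Sipser (1994). System (3) encodes Sierpiński's characterization of the continuum hypothesis (see Freiling, 1986). Lemma 2 uses standard coding and Skolemization.

## B Omitted Results and Proofs

### B.1 Proofs from Section 3

**Proof of Observation 1.** By feasibility, the consumer's value function $V$ is bounded. Suppose a one-period deviation is profitable at $s$, and change her policy at $s$ alone. The Bellman operator of the new policy weakly raises $V$ everywhere and strictly raises it at $s$. Iterating this monotone contraction shows that the new policy is better at $s$.

If there is no such deviation, then $V(s)\ge u+\gamma\,\mathbb E V(s')$ for every affordable action, where $u$ is its period utility. Iterating this inequality and using $u,V\ge0$ shows that $V$ bounds the value of every plan. ∎

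**Proof of Lemma 1.** Let $\mathrm{Sgn}(x)$ be $\{2\}$, $[-2,2]$ or $\{-2\}$ according as $x$ is positive, zero or negative.

*Step 1: an affine system.* We extend $t_I$ to a vector $t\in[-2,2]^N$ and define affine functions $L_j$ such that
$$t_j\in\mathrm{Sgn}(L_j(t)+d_j)\quad\text{for all }j,\qquad d_j:=0\text{ for }j\notin I,\tag{4}$$
encodes (1).

For each $i\in I$ add a coordinate $\delta_i$. Write $H(2\delta,t_I)$ using affine maps and positive parts, and eliminate the positive parts from the inside out. To eliminate $A^+$, where $A$ is affine in the existing coordinates, choose a rational $\Lambda>0$ with $|A|\le\Lambda$ on the cube. Add a coordinate $t_j$ with $L_j=A/\Lambda-2-t_j$. Its condition in (4) says $t_j=\max\{A/\Lambda-2,-2\}$, so we may replace $A^+$ by $\Lambda(t_j+2)$.

At the end, $H_i(2\delta,t_I)$ is represented by an affine function $A_i(t)$. Give $t_i$ the function $L_i=-2\delta_i$, and give $\delta_i$ the function $t_i-A_i$.

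Suppose (4) holds. Then $A_i\in J$, and we always have $|d_i|<2$. If $t_i>A_i$, then $\delta_i=2$, so $t_i=-2<A_i$, a contradiction. The case $t_i<A_i$ is symmetric. Thus $t_i=A_i$ is interior to $[-2,2]$, which forces $2\delta_i=d_i$ and gives (1). Conversely, a solution of (1) extends to a solution of (4) by setting $\delta=d/2$, and the extension is PL.

*Step 2: the economy.* There are $2N$ commodities $j^+,j^-$. Define
$$p(t)_{j^\pm}=\frac{3\pm t_j}{6N},\qquad B_j=\mathbf 1+6N\cdot(\text{one unit of }j^+).$$
Then $p(t)\cdot\mathbf 1=1$ and $p(t)\cdot B_j=4+t_j$. Since $t_j=3N(p(t)_{j^+}-p(t)_{j^-})$, there are rational vectors $\lambda_j$ with $p(t)\cdot\lambda_j=L_j(t)$ for all $t$. Let $c_B(x)=\max\{c:cB\le x\}$. The consumers are as follows.

| Consumer | Period utility | Endowment | Portfolio |
|---|---|---|---|
| trader $i\in I$ | $c_{B_i}$ or $\log(1+c_{B_i})$ | $2B_i+w_i\mathbf 1$ | $J$ in asset $o(i)$, if active |
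| gate $j\le N$ | $c_{B_j}$ | $CB_j+\lambda_j$ | none |
| dealer | $U$ | $C'\mathbf 1-\sum_j\lambda_j$ | none |
| bank | $c_{\mathbf 1}$ | $(3M+w_0)\mathbf 1$ | $y_0\in[-M,M]^K$ |

Here $U(x)=\sum_j\big(3(x_{j^+}+x_{j^-})-2|x_{j^+}-x_{j^-}|\big)$. The constants are chosen large in the order $C,C',M$, so that endowments are strictly positive and the bounds below hold.

*Step 3: in an RRE, every asset costs $\beta$.* Consumption does not affect transitions, so each consumer buys a best bundle for her expenditure. As $U$ is strictly increasing, all commodity prices are positive. The bank's period utility is $3M+w_0-q\cdot y_0$ at any commodity prices. By taking a position $\pm M$ in asset $o$ once and never trading again, which is affordable, it obtains
$$w_0+\frac{3M}{1-\gamma}+M\,|\beta-q_o(s)|.\tag{5}$$

Let $W$ bound the other consumers' total endowment of each commodity. It does not depend on $M$. By feasibility, the bank's period utility is at most $3M+w_0+W$, and its wealth at later dates is at most $|I|$. Comparison with (5) gives
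$$|\beta-q_o(s)|\le\frac{W+|I|}{(1-\gamma)M}<\beta$$
for $M$ large. All prices are therefore positive, so feasibility and Walras' law make every market clear exactly. In particular $\sum_o|y_{0o}|\le|I|$.

Let $\Delta=\sup_{s,o}|\beta-q_o(s)|$. The bank's equilibrium value is
$$w_0+\frac{3M}{1-\gamma}+\mathbb E\sum_{n\ge0}\gamma^n\sum_o(\beta-q_o(s_n))\,y_{0o}(s_n).$$
Comparing with (5) again gives $M\Delta\le|I|\Delta/(1-\gamma)$. Hence $\Delta=0$.

*Step 4: commodity prices.* Each trader or gate buys a multiple of her bundle $B_j$. Her endowment is at most a constant times $B_j$, and her asset revenue is at most $1\le p\cdot B_j$. Her demand is thus bounded independently of $p$, $C'$ and $M$. The same is true of the bank's net demand, which is $\beta(\sum_{i\in I}y_i)\mathbf 1$.

For $C'$ large, market clearing therefore leaves the dealer a strictly positive bundle $x$. So $p$ is proportional to a supergradient of $U$ at $x$. That is, $p=p(t)$ with $t_j\in\mathrm{Sgn}(x_{j^-}-x_{j^+})$.

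At these prices trader $i$ buys $(2+d_i/P_i)B_i$, and gate $j$ buys $(C+L_j/(4+t_j))B_j$. Market clearing gives
$$x=\Big(C'+\sum_{i\in I}d_i\Big)\mathbf 1-\sum_j\frac{L_j(t)+d_j}{4+t_j}\,B_j .\tag{6}$$
Thus $x_{j^-}-x_{j^+}$ has the sign of $L_j+d_j$, so (4) holds, and hence (1). Every position in $J$ is affordable, and the traders' indirect utilities are those of the reduced economy up to additive constants. This proves part 1.

*Step 5: the converse.* Given a reduced equilibrium, extend $t$ as in Step 1. Set $p=p(t)$ and $q_o=\beta$, let the bank take the opposite of the traders' positions, and assign the bundles of Step 4. All markets clear.

The bundle (6) is positive and costs $C'-\sum_jL_j(t)$, which is the dealer's income. It is optimal for him by (4). Every plan that exhausts the bank's budget gives it the same value. The gates choose optimally, and the traders do so by hypothesis. This proves part 2.

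The argument uses only states that can be reached from the set under consideration, which gives the last assertion. ∎

### B.2 Proof of Theorem 1

For an active trader, write $s^+$ for the successor of $s$ in her own world state.

**Lemma 3.**

1. A linear trader with initial wealth $w$ obtains from positions $(y_n)$ the value
$$\frac{w}{P(s_0)}+\beta\,\mathbb E\sum_{n\ge0}\gamma^n y_n\Big(\frac1{P(s_n^+)}-\frac1{P(s_n)}\Big).\tag{7}$$
Under price taking, optimality is therefore equivalent to the following conditions at all states:
$$y>-1\ \Rightarrow\ t(s^+)\le t(s),\qquad y<1\ \Rightarrow\ t(s^+)\ge t(s).\tag{8}$$
2. Suppose a logarithmic trader has offset $0$ at all successor states. Under price taking, it suffices that this hold at successors in her own world state. Then her unique optimal position is $y=[w+3t]$, and at this position $\hat y=y$.

*Proof.* Part 1 is a rearrangement of $\mathbb E\sum_n\gamma^n(w_n-\beta y_n)/P(s_n)$.

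For part 2, omit the terms that the trader cannot influence. Her period utility is then $\log(12+3t+w-\beta y)$. Let $V(y)=\log(12+(1-\beta)y)/(1-\beta)$. The strictly concave function
$$y\mapsto\log(12+3t+w-\beta y)+\beta V(y)$$
has its critical point at $y=w+3t$. For $t=0$ its maximum is $V(w)$. So $V$ solves her Bellman equation, and her optimal position is $[w+3t]$.

Finally, put $u=w+3t$. Then $d+3t=u-\beta[u]$, which gives $\hat y=[u]$. ∎

In our construction the carriers have $t_i=0$ whenever $m=0$, so part 2 applies to them.

**From a solution to an equilibrium.** Let $f$ be a solution, and let $a^f(\xi)$ be the vector of values of its calls in (2). At each state make the following choices, in order.

1. Each carrier in group 1 gets $t=[(\mathrm{target}-w)/3]_{|m|}$ and $y=w+3t$.
2. The readers in group 1 get offsets $a=[a^f(\eta_1)]_{2|\varphi_1|}$.
3. The carriers in group 2 are treated as in item 1.
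4. The readers in group 2 get offset $a_0=[f(\eta_2)]_{2|\varphi_2|}$.
5. Long readers hold $1$, short readers hold $-1$, inputs have offset $0$, and $\sigma=-1$.
6. The enforcers get $y_E=w_E$, $t_E=\operatorname{sign}(w_E)$, $y_F=1$ and $t_F=h(w_F-\beta)$.

We first check (1). A carrier's position lies between her wealth and her target. She either reaches the target or has offset $\pm|m|$ in its direction, so her rule holds. The readers' rules hold by construction, and their positions give $v_1=0$.

If $|m|\le2/3$, then $v_2=0$. Otherwise every carrier reaches her target and no reader's offset is clipped. Then $a=a^f(\xi)$ and $a_0=f(\kappa(\rho,\xi,a))$, so again $v_2=0$. Hence $\sigma=-1$ obeys its rule, $z=0$, and the enforcers' rules hold.

Next we check optimality in both senses.

*Carriers.* They optimize by Lemma 3.

*Readers.* At $s^+$ we have $m=0$, so the carriers of the reader's group repeat their positions. Her price at $s^+$ therefore equals her price at $s$, whatever she does. By (7) she is indifferent among all plans.

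*Trader $E$.* We have $t_E(s^+)=t_E(s)$, which gives (8). If she makes prices, a position $y$ contributes
$$y\Big(\frac1{4+\operatorname{sign}y}-\frac1P\Big)\le0$$
to (7), while the prescribed position contributes $0$.

*Trader $F$.* We have $t_F(s^+)=h(1-\beta)=0\le t_F(s)$, which gives (8). Her value depends only on her wealth and equals
$$V(w)=\frac{w-\beta}{4+h(w-\beta)}+\frac\beta4 .$$
Indeed $V(0)=0$ and $V(1)=1/4$, so $V$ satisfies the recursion of her policy. Since $h$ vanishes at negative arguments, $V(y)\le y/4$. As $P\ge4$, the position $y=1$ maximizes $V(y)-y/P$. So she has no profitable one-period deviation.

Lemma 1 now gives an RRE in both senses. It is composed of $f$ and semialgebraic maps, so it is Borel or semialgebraic when $f$ is.

**From an equilibrium to a solution.** Fix a reduced equilibrium of either kind.

Call a state *quiet* if $m=0$ and both flag carriers have zero wealth. At a quiet state $\varphi_1=\varphi_2=z=0$. Its successors are quiet whatever the enforcers do. Every successor in world state 3 or 4, of any state, is quiet.

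For $b=\pm1$, call a state a *$b$-state* if $w_E=w_F=0$ and $[\varphi_1+\varphi_2]=b$. If $v>0$ at a $b$-state, then $\sigma=1$ and $z=b$.

*Claim. For at least one $b\in\{\pm1\}$, we have $v=0$ at every $b$-state.*

*Proof under price taking.* We first show that $w_E>0$ implies $t_E=1$ at every quiet state. If $t_E<1$, the price rule gives $d_E\le0$, so $y_E\ge w_E/\beta>0$. By (8), the next state in world state 3 again has $t_E<1$, and her wealth there is at least $w_E/\beta$. Repeating this contradicts $w_E\le1$. Symmetrically, $w_E<0$ implies $t_E=-1$.

Now take a state with $z=b$, so that $t_E=b/2$. A position $y_E>0$ would give $t_E(s^+)=1$, and a position $y_E<0$ would give $t_E(s^+)=-1$. Both contradict (8). Hence $y_E=0$, and (8) gives $t_E(s^+)=b/2$.

But $s^+$ is then the state with world state 3 in which all wealths, including the bank's, are zero. This state does not depend on $b$. So $z=1$ and $z=-1$ cannot both occur.

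*Proof under price making.* Suppose $v>0$ at a $b$-state $s$. Let $V(y)$ be $F$'s equilibrium value at the state reached in world state 4 when she holds $y$ at $s$. From that state on, all states are quiet, so her period utility is $d/(4+h(d))\le d/4$. Her expected discounted spending is $y$. Hence $V(y)\le y/4$.

At wealth $\pm1$ we have $h(d)=0$ for every position, since $\beta<1/4$. She can stop trading, so $V(\pm1)=\pm1/4$. At wealth $1/2$ we have $|d-1/2|\le\beta<1/4$, so $h(d)>0$ and $V(1/2)<1/8$.

Her position at $s$ maximizes $V(y)-y/P$, where $P=P_F(s)$. It cannot be $1/2$, because one of $\pm1$ does strictly better. It must be $-1$ if $P=3$, and $1$ if $P=5$. However, her price rule at $s$ is
$$t_F=[t_F+\beta(\tfrac12-y)].$$
So $y>1/2$ forces $P=3$, and $y<1/2$ forces $P=5$. Every case is contradictory, which proves the claim.

Fix $b$ as in the claim. For $o\in\{1,2\}$ and an address $\eta$, define the state $s_o(\eta)$ as follows. The world state is $o$. The carriers of group $o$ have wealths $(b,\eta)$, and its long and short readers have wealths $1$ and $-1$. All other traders have wealth $0$, and $w_0=-\sum_{i\in I}w_i$.

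This is a $b$-state, so $v_1=0$. At wealths $\pm1$, this forces $y_\uparrow=1$ and $y_\downarrow=-1$ in group $o$. The carriers hold $y=w$. Thus $s_o(\eta)$ is its own successor in world state $o$.

Now fix $\xi\in J^\ell$ and $j\le k$. Let $s$ be a state with inputs $(m,\rho,\xi)=(b,j/k,\xi)$, in which all long readers have wealth $1$, all short readers have wealth $-1$, and all remaining wealths are zero.

Every carrier reaches her target at $s$. Indeed, if $y$ were below the target, her rule would force $t=1$ and hence $y=[w+3]=1$, which is impossible. The other direction is symmetric. So $s$ is a $b$-state, $v=0$, and the readers hold $\pm1$. The successors of $s$ in world states 1 and 2 are therefore $s_1(\xi)$ and $s_2(\kappa_j(\xi,a))$.

Consider a pair of readers in group $o$, starting from $s$. They always face the same price. While world state $o$ repeats, the state remains $s^+$. Once another world state occurs, $\varphi_o=0$ forever, and their price is $4$ forever. So only the term $n=0$ survives in (7).

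Relative to never trading, the two readers thus gain
$$\pm\beta\Big(\frac1{P(s^+)}-\frac1{P(s)}\Big).$$
Under either notion of optimality, both gains are nonnegative. Hence $P(s)=P(s^+)$.

Let $a(\xi)$ be the offsets of the group 1 readers at $s_1(\xi)$. They do not depend on $j$. Let $f(\eta)$ be the offset of the group 2 readers at $s_2(\eta)$. We have shown that at $s$,
$$a=a(\xi),\qquad a_0=f(\kappa_j(\xi,a(\xi))).$$
Since $v_2=0$ and $|m|=1$, it follows that $T_0(\xi,a(\xi))=0$ and $a_j(\xi)=f(\kappa_j(\xi,a(\xi)))$. This holds for every $j$, so (2) gives $T[f](\xi)=0$.

The maps $s_\pm$ in the theorem are the maps $s_2$ for $b=\pm1$, and $B$ is the bundle of the long reader in group 2. ∎

### B.3 Proofs from Section 4.2

**Proof of Corollary 1.** The first two equations of (3) determine $g$ on $[0,1]$. Its zero set there is $D=\{0\}\cup\{2^{-n}:n\ge0\}$. Taking $A_x=G(x,D)$, we see that (3) is solvable if and only if there are countable sets $A_x\subseteq J$ such that $y\in A_x$ or $x\in A_y$ for all $x,y\in J$.

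Under the continuum hypothesis, well-order $J$ in type $\omega_1$ and let $A_x$ consist of $x$ and its predecessors. If the hypothesis fails, suppose such sets exist. Choose $X\subseteq J$ of size $\aleph_1$ and a point $y\notin\bigcup_{x\in X}A_x$. Then $X\subseteq A_y$, which is impossible. Theorem 1 gives the equivalence, and independence follows from the theorems of Gödel and Cohen (Jech, 2003).

For the last assertion, note that each single instance $(x,y)$ of (3) can be satisfied: use the function $g$ above, $\nu\equiv0$ and $G\equiv y$. The equilibrium constructed in B.2 uses the equation only at states with $|m|>2/3$, and only at the instance given by that state's inputs. Given an initial state $s_0$, choose the unknowns to satisfy its instance. The construction then gives an equilibrium on $\{s_0\}\cup\{m=0\}$, a set closed under all transitions. Letting the outcome depend on $s_0$ as well as on the current state gives a Radner equilibrium. ∎

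**Proof of Lemma 2.** *Part 1.* Write the condition using conjunction, disjunction, and atoms $S\ge0$ and $S>0$. Add an unknown $\chi$ with the equation $\chi(0)=0$. Represent the two kinds of atoms by the nonnegative terms $(-S)^+$ and $|\chi(S^+)-1|$. Represent conjunction by addition and disjunction by $\min$. If the resulting term vanishes, the condition holds. The converse holds when $\chi$ is the indicator of $(0,1]$.

*Multiplication.* By part 1 we may require an unknown $\pi$ to satisfy $\pi(1,y)=y$, and $\pi(x+x',y)=\pi(x,y)+\pi(x',y)$ whenever $|x+x'|\le1$. Then $\pi(x,y)=xy$ for rational $x$. Since $|\pi|\le1$, additivity gives $|\pi(x,y)|\le1/n$ for $|x|\le1/n$. So $\pi$ is continuous in $x$ and equals multiplication on $J^2$.

*Sentences over the reals.* Consider a sentence
$$\exists g_1\cdots\exists g_n\ \forall x\ \psi,\tag{9}$$
where the $g_i$ are real functions of finitely many real variables, and $\psi$ is quantifier-free in $0,1,+,\cdot,<$ and the $g_i$. Name every subterm by a new universally quantified variable. Identify $\mathbb R$ with $(-1,1)$ through $x\mapsto x/(1+|x|)$. Restrict the variables to $(-1,1)$, and require the unknowns to map such arguments into $(-1,1)$.

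The graphs of the field operations become Boolean combinations of polynomial inequalities, which $\pi$ expresses. Part 1 then gives a PL equation that is solvable exactly when (9) is true. It has a Borel solution exactly when (9) has Borel witnesses.

*Part 2.* The universal conditions
$$\lfloor x\rfloor=0\ \ (0\le x<1),\qquad\lfloor x+1\rfloor=\lfloor x\rfloor+1,\qquad \mathrm{pow}(0)=1,\qquad \mathrm{pow}(x+1)=3\,\mathrm{pow}(x)$$
define the floor function, hence $\mathbb N$, and the values $3^n$ for $n\in\mathbb N$. Let a real $x$ code the set $\{n\in\mathbb N:\lfloor3^{n+1}x\rfloor>3\lfloor3^nx\rfloor\}$. Every $A\subseteq\mathbb N$ has a code, namely $\sum_{n\in A}3^{-n-1}$.

Represent $\mathcal X\subseteq2^{\mathbb N}$ by the zero set of an unknown function that takes equal values at codes of the same set. Quantifiers over numbers and sets become quantifiers over reals. Skolemization then puts any $\Sigma^2_1$ sentence in the form (9).

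*Part 3.* For a $\Sigma^1_2$ sentence, the outer existential quantifier becomes a constant. All other existential quantifiers range over $\mathbb N$ and precede arithmetical conditions. Choosing the least witness, or $0$ if there is none, gives Borel Skolem functions. ∎

**Proof of Theorem 2.** Hardness follows from Lemma 2 and Theorem 1.

For membership, note that a state and a plan are coded by a single real. The equilibrium path from that state and the path of the deviation involve countably many states. Affordability, feasibility, Walras' law and the comparison of discounted utilities are arithmetical in the plan and in the values of the outcome at those states. By Observation 1, an outcome is an RRE exactly when these conditions hold for all states and plans. An arbitrary outcome is coded by a set of reals, so existence is $\Sigma^2_1$.

A Borel outcome is coded by one real, which lists Borel codes for the rational sublevel sets of its coordinates. Being a Borel code is $\Pi^1_1$, and membership in a coded set has both a $\Sigma^1_1$ and a $\Pi^1_1$ definition (Jech, 2003, Chapter 25). Thus "this real codes an outcome, and every countable array of values that agrees with the code satisfies the conditions above" is $\Pi^1_1$. Existence of a Borel RRE is therefore $\Sigma^1_2$.

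For the last assertion, consider the sentence stating that some $g$ satisfies $g(x)-x\in\mathbb Q$ and $g(x+c)=g(x)$ for all real $x$ and rational $c$. It is true by the axiom of choice, and Skolemization puts it in the form (9). The fixed points of any witness $g$ form a Vitali set, so no witness is Borel. Apply Theorem 1. ∎

### B.4 Proofs from Section 4.3

Two-counter machines simulate Turing machines (Minsky, 1967). So there is a fixed two-counter machine whose accepted and rejected initial configurations are not separated by any computable set.

If the machine has $n$ instructions, encode instruction $j\in\{1,\dots,n\}$ with counters $c,c'$ as $(j/n,2^{-c},2^{-c'})$. Consider the boxes $\{j/n\}\times D\times D'$, where each of $D,D'$ is $\{1\}$ or $[0,1/2]$. On each box, one step of the machine is affine. Patching gives a PL map $\Phi:J^3\to J^3$ that performs one step, fixes $0$, and is the identity on the accepting and rejecting boxes.

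**Proof of Theorem 3.** *Part 1.* For an initial configuration $x_0$, use Lemma 2(1) to require
$$f(x_0)=1,\qquad f(x)=1\Rightarrow f(\Phi(x))=1,\qquad f=0\text{ on the rejecting boxes}.$$
If the machine accepts, the indicator of its finite run is a semialgebraic solution. If it rejects, there is no solution. Apply Theorem 1. Only rational constants depend on $x_0$, so the dimensions of the economy are fixed.

*Part 2.* Require $f=f\circ\Phi$, with $f=1$ on the accepting boxes and $f=-1$ on the rejecting boxes. A Borel solution assigns $1$ or $-1$ to the points whose orbits reach these boxes, and $0$ to all other points.

By Theorem 1, in any RRE the price of $B$ at a rational state computable from $x_0$ is $5$ if $x_0$ is accepted and $3$ if it is rejected. Computing commodity prices to within $\varepsilon<1/\|B\|_1$ would separate the two sets. ∎

**Proof of Theorem 4.** Modify the machine so that a rejecting run, and no other run, passes through two consecutive special instructions. By patching, choose a PL map $\zeta$ that equals $1$ on the boxes of the first, $-1$ on those of the second, and $0$ on all other boxes and at $0$.

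Define a reduced economy with $K=3$. One passive trader has offset $0$ and wealth $m=1,-1,0$ in world states $1,2,3$ respectively. Three carriers are attached to world state 1 and three to world state 2. Write their vectors $\hat y$ as $\eta_1$ and $\eta_2$. Trader $E$ is attached to world state 3 and has the same rule as before. The remaining rules, and $z$, are patched from the following cases.

| | Group 1 | Group 2 | $z$ |
|---|---|---|---|
| $m=1$ | $t=0$ | $t=[t+\Phi(\eta_1)-\eta_2]$ | $\zeta(\eta_1)$ |
| $m=-1$ | $t=[t+\Phi(\eta_2)-\eta_1]$ | $t=0$ | $\zeta(\eta_2)$ |
| $m=0$ | $t=0$ | $t=0$ | $0$ |

Let $s_0$ have world state 1 and $m=1$. Give group 1 the wealths $x_0$, give the bank the opposite of their sum, and set all other wealths to zero.

Take any price-taking equilibrium from $s_0$. At reachable states a carrier has offset $0$ in her own world state, so Lemma 3(2) applies. Suppose the world state is $o\in\{1,2\}$ and group $o$ has wealths $x$. Then group $o$ holds $x$, and the other group reaches its target $\Phi(x)$, exactly as in B.2. Along the history $1,2,1,2,\dots$, the economy therefore runs the machine from $x_0$.

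If the machine rejects, states with $z=1$ and with $z=-1$ are both reached. Since $z=0$ at every reachable state with world state 3, the price-taking argument for $E$ in B.2 applies. It forces $t_E$ to equal both $1/2$ and $-1/2$ at the state with world state 3 and zero wealths. So no equilibrium from $s_0$ exists.

If the machine accepts, set $y_E=t_E=0$. Give each carrier who has a target the offset $t=(\mathrm{target}-w)/3$, give the others $t=0$, and let every carrier hold $y=w+3t$. The only vectors ever carried are $0$ and the configurations of the finite run. So finitely many states are reached, and $z=0$ at all of them. The price rules hold, and every trader optimizes by Lemma 3.

Lemma 1 transfers both conclusions to an elementary economy. An algorithm that distinguished them would separate the accepted configurations from the rejected ones. ∎
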